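# A SHORT PROOF OF OPTIMAL MATRIX DESIGN FOR THREE ACTIVE SENSORS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the result of Achanta, Xu and Dasgupta identifying, for every $N\ge3$, a real $2\times N$ matrix with unit columns whose worst three-column submatrix has the smallest possible condition number. The proof examines a single submatrix, formed by the three columns lying in the narrowest sector. A counting argument confines its two angular gaps to a triangle, and concavity of $\log\cos$ reduces the problem to the corners of that triangle. The two nonzero corners correspond to the uniform design and to a design that uses directions in pairs. The uniform design is the better one for $N=5$, and the paired design for every $N\ge6$. The same argument shows that for $N\ge5$ the optimum is unique up to symmetry.

## 1. Introduction

Suppose that $N$ sensors observe a signal in the plane, that only three of them are working at a given moment, and that the designer cannot choose which three. The sensors should then be placed so that even the least favorable triple gives a good estimate. We recall the two applications given in [1], and then discuss earlier proofs.

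### 1.1. Signal Estimation and Source Monitoring

Let sensor $i$ report $a_i^Ts$ plus noise, where $s\in\mathbb R^2$ is the signal and $a_i$ is a unit vector. If $A_S$ is the matrix of active columns, least squares amplifies the noise by at most $1/\sigma_{\min}(A_S)$. In source monitoring from received signal strength, with sensors at equal distance from the source in directions $a_i$, the Fisher information matrix is a multiple of $A_SA_S^T$. Both applications therefore call for maximizing the least value of $\sigma_{\min}(A_S)$.

### 1.2. Earlier Work

The optimal designs are due to Achanta, Xu and Dasgupta. They are stated without proof in [1], and the proofs belong to the companion paper [2], which treats three cases separately.

- For even $N$, [2] finds three consecutive columns in a narrow sector by averaging, and then uses calculus. It also proves uniqueness for even $N\ge6$.
- For $N=5$, it perturbs an optimal design and goes through the possible families of worst triples. This takes more than ten lemmas (Lemmas 4.2–4.12 and the cases that follow).
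- Odd $N\ge7$ requires a further argument. We have not consulted that part of [2].

Ambrus and González Merino [3, Theorem 5] use the same averaging for signed sums of $k$ out of $n$ planar unit vectors. For $k=3$ their bound is likewise sharp only when $n$ is even.

We borrow from [2] the idea of looking at a narrow consecutive triple. Our addition is to keep track of the one gap left unpaired when $N$ is odd, and then to apply log-concavity. One lemma then bounds all designs for all $N\ge4$, with no perturbation and no classification of worst triples. No result of [1]–[3] is assumed.

Section 2 states the problem. Section 3 proves the bound and shows that it is attained. Section 4 deduces the three theorems of [1], with their original numbering, and Section 5 concludes.

## 2. Problem Formulation

Let $N\ge3$ and $A=[a_1,\dots,a_N]$, with $a_i=(\cos\theta_i,\ \sin\theta_i)^T$. For a three-element set $S\subseteq\{1,\dots,N\}$, let $A_S$ consist of the columns indexed by $S$. We call $A$ *optimal* if it solves

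$$
\min_{A}\ \max_{|S|=3}\ \frac{\sigma_{\max}(A_S)}{\sigma_{\min}(A_S)},
$$

where the ratio is $\infty$ if $A_S$ has rank one. In the notation of [1], this is the case $M=2$, $K=3$. Changing the sign of a column does not change $A_SA_S^T$, so angles matter only modulo $\pi$.

Throughout, $m=\lceil N/2\rceil$. Two designs will appear:

- the *uniform design*, $\theta_i=\pi(i-1)/N$ for $1\le i\le N$;
- the *paired design*, $\theta_i=\pi(i-1)/m$ for $1\le i\le N$.

Modulo $\pi$, the paired design uses $m$ equally spaced directions twice each, except that one is used only once when $N$ is odd.

## 3. Derivation of the Worst Case Condition Number

The matrix $A_SA_S^T$ has trace $3$. By the Cauchy–Binet formula, its determinant is

$$
D_S=\sum_{i<j,\ i,j\in S}\sin^2(\theta_i-\theta_j). \tag{3.1}
$$

Its eigenvalues are therefore $\frac32\pm\sqrt{\frac94-D_S}$. As $D_S$ increases, the condition number strictly decreases and $\sigma_{\min}$ strictly increases. So $A$ is optimal exactly when it maximizes

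$$
D(A)=\min_{|S|=3}D_S ,
$$

and this is also equivalent to maximizing the least $\sigma_{\min}(A_S)$.

For three columns separated by successive angles $x$ and $y$,

$$
D_S=\sin^2x+\sin^2y+\sin^2(x+y)=2-2P(x,y), \tag{3.2}
$$

where

$$
P(x,y)=\cos x\,\cos y\,\cos(x+y).
$$

The identity follows from $\sin^2x+\sin^2y=1-\cos(x+y)\cos(x-y)$. Denote the values of (3.2) at $(\pi/N,\pi/N)$ and at $(\pi/m,0)$ by

$$
U_N=2\sin^2\frac{\pi}{N}+\sin^2\frac{2\pi}{N},\qquad V_N=2\sin^2\frac{\pi}{m}.
$$

### 3.1. A Bound for All Designs

**Lemma 3.1.** *If $N\ge4$, every design satisfies $D(A)\le\max\{U_N,V_N\}$.*

*Proof.* The angles cut the circle $\mathbb R/\pi\mathbb Z$ into $N$ gaps of total length $\pi$. Coinciding angles give gaps of length zero. Choose two adjacent gaps with the smallest sum, and call them $x$ and $y$, with $x\ge y$.

If $N$ is even, the gaps split into $m$ adjacent pairs, so $m(x+y)\le\pi$. If $N$ is odd, the gaps other than $x$ split into $m-1$ adjacent pairs, so $x+(m-1)(x+y)\le\pi$. In both cases,

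$$
x\ge y\ge0,\qquad mx+(N-m)y\le\pi. \tag{3.3}
$$

These inequalities describe the triangle with corners

$$
(0,0),\qquad (\pi/m,\,0),\qquad (\pi/N,\,\pi/N).
$$

Since $N\ge4$, we have $x+y\le\pi/2$ on this triangle, so all three factors of $P$ are nonnegative there. The function $\log\cos$ is concave on $[0,\pi/2]$, with $\log0=-\infty$. Hence $\log P$ is concave on the triangle, and $P$ takes its minimum at a corner.

By (3.2), the three columns bounding the gaps $x$ and $y$ have $D_S\le\max\{0,V_N,U_N\}$. ∎

### 3.2. Achievability

**Lemma 3.2.** *If $N\ge4$, the paired design has $D(A)=V_N$ and the uniform design has $D(A)=U_N$.*

*Proof.* In the paired design no direction occurs three times, so every triple contains at least two nonparallel pairs. Each such pair contributes at least $\sin^2(\pi/m)$ to (3.1). Thus $D_S\ge V_N$, with equality for $S=\{1,2,m+1\}$.

In the uniform design, cyclic neighbors contribute $\sin^2(\pi/N)$, and any other pair contributes at least the larger quantity $\sin^2(2\pi/N)$. As $N\ge4$, three columns cannot all be neighbors of one another. Thus $D_S\ge U_N$, with equality for $S=\{1,2,3\}$. ∎

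So the better of the two designs is optimal, and it remains only to compare two numbers.

### 3.3. Comparison of the Two Designs

**Lemma 3.3.** *We have $U_4=V_4$, $U_5>V_5$, and $U_N<V_N$ for all $N\ge6$.*

*Proof.* For $N\le7$ the values are as follows.

| $N$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|
| $U_N$ | $2$ | $(15-\sqrt5)/8=1.595\ldots$ | $5/4$ | $0.987\ldots$ |
| $V_N$ | $2$ | $3/2$ | $3/2$ | $1$ |

To check $U_7<1$, it suffices that $\sin(\pi/7)<0.434$ and $\sin(2\pi/7)<0.782$.

For $N\ge8$, put $t=2\pi/N$ and $\lambda=N/(2m)$, so that $\pi/m=\lambda t$ and $0.9\le\lambda\le1$. Concavity of the sine gives $\sin\lambda t\ge\lambda\sin t$. Also $\cos^2(\pi/N)\ge(2+\sqrt2)/4>5/6$. Therefore

$$
U_N=\Big(1+\frac1{2\cos^2(\pi/N)}\Big)\sin^2t<1.6\sin^2t<2\lambda^2\sin^2t\le V_N. \qquad ∎
$$

## 4. Optimal Placement

### 4.1. $K=3$, Even $N$

**Theorem 4.1.** *For even $N\ge4$, the angles $\theta_i=2\pi(i-1)/N$, $1\le i\le N$, give an optimal design, whether or not they are reduced modulo $\pi$.*

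*Proof.* Up to signs of columns, both versions are the paired design. By Lemma 3.3, $V_N\ge U_N$, so by Lemma 3.2 this design attains the bound of Lemma 3.1. ∎

### 4.2. $K=3$, $N=3$ or $5$

**Theorem 4.2.** *For $N=3$ and $N=5$, the angles $\theta_i=\pi(i-1)/N$, $1\le i\le N$, give an optimal design.*

*Proof.* For $N=3$, (3.1) gives $D_S=9/4$, so the condition number is $1$. For $N=5$ we have $U_5>V_5$, so the uniform design attains the bound of Lemma 3.1. ∎

### 4.3. $K=3$, Odd $N\ge7$

**Theorem 4.3.** *For odd $N\ge7$, the angles $\theta_i=2\pi(i-1)/(N+1)\bmod\pi$, $1\le i\le N$, give an optimal design. The uniform design is not optimal.*

*Proof.* Since $N+1=2m$, this is the paired design, up to signs of columns. As $V_N>U_N$, it attains the bound of Lemma 3.1 and the uniform design does not. ∎

### 4.4. Uniqueness

This completes the proof of the results of [1]. The equality case of Lemma 3.1 gives a little more.

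**Theorem 4.4.** *For $N\ge5$, the optimal design is unique up to a common rotation, reordering of the columns, and changes of their signs.*

*Proof.* Let $A$ be optimal, and let $x\ge y$ be any adjacent gaps with the smallest sum. On the triangle (3.3) we now have $P>0$. By Lemma 3.3, $P$ is smallest at exactly one of the three corners. By concavity of $\log P$, that corner is the only minimizer in the triangle, so optimality forces $(x,y)$ to equal it.

If $N=5$, then $x=y=\pi/5$. The smallest sum of adjacent gaps equals the average such sum, $2\pi/5$. So every adjacent pair has the smallest sum, and every gap is $\pi/5$.

If $N\ge6$, then $(x,y)=(\pi/m,0)$, and the last inequality in (3.3) is an equality. Every pair used in deriving it thus has the smallest sum, and so consists of $\pi/m$ and $0$. Hence every gap is $0$ or $\pi/m$, and no two adjacent gaps are both zero. The columns therefore occupy $m$ equally spaced directions, each at most twice. Since $N$ is $2m$ or $2m-1$, this is the paired design. ∎

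## 5. Conclusion and Future Work

For $N\ge4$ unit columns in the plane, the best worst-case determinant over triples is $\max\{U_N,V_N\}$. The even case, the exceptional case $N=5$, and the failure of uniform spacing for odd $N\ge7$ all follow from comparing two corners of one triangle. The argument relies on the product formula (3.2), which is specific to three columns in the plane. We have not treated more active sensors or higher-dimensional signals, where a substitute for this formula would be needed.
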